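# Approximate maximum weight forests from edge rankings

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider an undirected graph on $n$ vertices with unknown nonnegative edge weights, in which each vertex has ranked all its incident edges by weight. Bagchi, Bhargava and Suel showed that keeping the $k$ heaviest edges at each vertex loses at most a $1/(k+1)$ fraction of the weight of a maximum weight forest. We determine how far this can be improved by keeping other edges. For $k\ge2$, the best choice of $k$ edges per vertex, made from the rankings alone, has worst-case loss $\Theta(4^{-k})$. For $c<k$ edge-disjoint forests the answer is $\Theta(4^{-k/c})$; our algorithm and our lower bound differ by a factor of 16. We also show that $\frac c2 n\log_2 n$ edges suffice to lose nothing. If $kn$ edges may be weighed adaptively and the forests must use those edges, the best worst-case loss on simple graphs is $\Theta(4^{c-k}/c)$ for $k\ge c+2$.

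## 1. Introduction

A *$c$-EDF* of an undirected graph $G$ is a collection of $c$ edge-disjoint forests in $G$. Given nonnegative edge weights, let $\mathrm{opt}(H)$ be the largest total weight of a $c$-EDF in a subgraph $H$. The *loss* of $H$ is $1-\mathrm{opt}(H)/\mathrm{opt}(G)$. Suppose that the weights are hidden, but that we know the order of the edges at every vertex. We prove the following theorem.

For $k>c$, let $\varepsilon(k,c)$ be the smallest loss that can be guaranteed by selecting $k$ edges at each vertex using only these orders. Then

$$\tfrac14\cdot4^{-k/c}\ \le\ \varepsilon(k,c)\ \le\ 4\cdot4^{-k/c}.$$

The upper bound comes from a deterministic polynomial-time algorithm. The lower bound holds on simple graphs, even for randomized selections that keep $k$ edges per vertex only on average. Thus, for a single forest, six well-chosen edges per vertex guarantee a loss of at most $1/1024$. The same guarantee needs 1023 edges per vertex if we keep the heaviest ones.

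### 1.1. A simple application of maximum weight forests

Suppose that we wish to store a collection of files by encoding most of them relative to similar files. If the saving from a pair of files is symmetric, the best scheme is a maximum weight forest. Finding an exact saving requires a run of the compressor, while ranking the candidates for a file may be much cheaper. We would therefore like to use the rankings to decide which pairs are worth a run.

Bagchi, Bhargava and Suel [4] studied this problem, mainly for branchings in directed graphs. They proved that the subgraph $G_k$ of the $k$ heaviest edges at each vertex has loss at most $1/(k+1)$, both for branchings and for forests.

For forests, $G_k$ can do no better. Take a large clique of unit weight edges and attach $k$ slightly heavier pendant edges to each of its vertices. Only the pendant edges belong to $G_k$, so its loss for $c$-EDFs approaches $c/(k+c)$. (The example also shows that the bound $1/(k-c+2)$ stated in [4, Corollary 3.2] fails when $k>c\ge2$.) An improvement must therefore come from a different subgraph.

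Rankings of this kind have since been studied under the name of ordinal approximation. Abramowitz and Anshelevich [1] obtain half the weight of a maximum spanning tree without computing any weights. Amanatidis et al. [2] study the benefit of a few computed weights for matchings and related problems. Ghassemi, Seddighin and Seddighin [5], and Hajiaghayi and Mahdavi [6], approximate minimum spanning trees from rankings when the weights form a metric. We use the same partial order on edges as [5], but make no metric assumption.

This leaves two questions. Which $kn$ edges should be selected from the rankings? And does it help to see some weights before selecting the remaining edges? Section 2 answers the first question, up to a constant factor in the loss. Section 3 does the same for the second on simple graphs: adaptivity changes only the constant when $c=1$, but it changes the exponent when $c\ge2$. Section 4 observes that, for branchings, no deterministic selection of $k$ incoming edges per vertex from the rankings improves on [4].

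Our algorithms may read the complete rankings, whereas $G_k$ needs only their first $k$ entries. The resource they save is the number of weight computations.

## 2. Maximum weight spanning forests

Let $G=(V,E)$ have $n$ vertices and no loops. Parallel edges are allowed unless $G$ is called simple. We identify subgraphs with edge sets, and write $F[X]$ for the edges of $F$ with both ends in $X$. Throughout, $c$ and $k$ are positive integers and logarithms are to base 2.

In a *ranked graph*, each vertex has a linear order on its incident edges. We assume that ties were broken by a common rule, so that some linear order of $E$ extends all the rankings. One such order can be found by topological sorting.

An edge $f$ is *above* $e$ if there is a sequence $f=e_0,\dots,e_m=e$, with $m\ge1$, in which each edge precedes the next in the ranking of a common end. A weighting $w:E\to\mathbb R_{\ge0}$ is *consistent* if $w(f)\ge w(e)$ whenever $f$ is above $e$.

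The following theorem is the case $c=1$ of Theorem 2.3, so we postpone its proof.

**Theorem 2.1.** *Let $k\ge2$. In any ranked graph one can select at most $k$ edges at each vertex so that, for every consistent weighting, the selected edges contain a forest of at least $1-4^{1-k}$ times the maximum weight.*

We need some standard facts. Call $F\subseteq E$ *independent* if it is a union of $c$ forests. By a theorem of Nash-Williams [10], this holds exactly when $|F[X]|\le c(|X|-1)$ for all nonempty $X\subseteq V$. The independent sets form a matroid [11], whose rank function we denote by $r$. A set $F$ *spans* $e$ if $r(F+e)=r(F)$. With $W_\tau=\{e:w(e)\ge\tau\}$, the greedy algorithm for matroids gives

$$\mathrm{opt}(H)=\int_0^\infty r(H\cap W_\tau)\,d\tau. \tag{1}$$

### 2.1. Tightness of approximation

We begin with the lower bound. It is based on the hypercube with its edges ordered by direction, which Kempe, Kleinberg and Kumar [8] used to show that temporal connectivity can require $\Omega(n\log n)$ edges.

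**Theorem 2.2.** *For all $c$ and $k$ there is a simple ranked graph with the following property. For every random subgraph $H$ with at most $kn$ edges in expectation, there is a fixed consistent $0/1$ weighting under which the expected loss of $H$ is at least $\frac14\cdot4^{-k/c}$.*

**Proof.** Let $d=\lceil2k/c\rceil+1$. For $x\in\{0,1\}^d$, let $x^i$ be $x$ with coordinate $i$ flipped. The vertex set of $G$ is $\{0,1\}^d\times\mathbb Z_c$. For each cube edge $xx^i$, join every $(x,p)$ to every $(x^i,q)$. We call these $c^2$ edges a *bundle* of direction $i$. Rank the edges by increasing direction, breaking ties by any fixed order.

Define sets of cube edges by

$$T(x,0)=\emptyset,\qquad T(x,i)=T(x,i-1)\cup T(x^i,i-1)\cup\{xx^i\}.$$

By induction, $T(x,i)$ is a tree on the $2^i$ points that agree with $x$ after coordinate $i$. Moreover, the directions it uses at any point form an initial segment of $1,\dots,d$, and at $x$ they are exactly $1,\dots,i$.

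Let $U(x,i)$ be the union of the corresponding bundles. The weighting that is 1 on $U(x,i)$ and 0 elsewhere is then consistent. Color the edge between $(y,p)$ and $(z,q)$ with $p+q \bmod c$. Each color is a perfect matching in each bundle, so its edges in $U(x,i)$ form $c$ disjoint copies of the tree $T(x,i)$. Hence $U(x,i)$ is independent, and the loss of $H$ under this weighting is

$$\frac{|U(x,i)\setminus H|}{c^2(2^i-1)}.$$

Let $\beta_i$ be the expected fraction of the edges of direction $i$ that $H$ omits. Some bundle $xx^i$ has expected omitted fraction at least $\beta_i$. The weighting given by $U(x,i)$ therefore has expected loss at least $\beta_i/2^i$.

Each direction has $cn/2$ edges, so $\sum_i\beta_i\ge\gamma$, where $\gamma=d-2k/c\in[1,2)$. Since $\sum_i2^i<2^{d+1}$, some $i$ satisfies

$$\frac{\beta_i}{2^i}\ \ge\ \frac{\gamma}{2^{d+1}}\ =\ \frac{\gamma}{2^{\gamma+1}}\,4^{-k/c}\ \ge\ \tfrac14\cdot4^{-k/c}.$$

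The last step uses $2^\gamma\le2\gamma$ on $[1,2]$. □

### 2.2. Maximum weight $c$-edge disjoint forests

We now match the example for every $c$.

**Theorem 2.3.** *Let $k>c$. Given a ranked graph $G$, one can select in polynomial time at most $k$ edges at each vertex so that the resulting subgraph $H$ satisfies*

$$\mathrm{opt}(H)\ge(1-4\cdot4^{-k/c})\,\mathrm{opt}(G)$$

*for every consistent weighting.*

The construction has a real parameter $L>1$. Every vertex holds $c$ *counters*, all initially 1. Its *level* is the value of its smallest counter. Scan the edges in a linear order that extends the rankings. When $e=uv$ is reached, let $a$ and $b$ be the current levels of $u$ and $v$, and use the first of the following rules that applies.

**Rule 1.** If the kept edges above $e$ span $e$, discard $e$.

**Rule 2.** If $a=b=L$, discard $e$.

**Rule 3.** Otherwise keep $e$. Set one smallest counter of $u$ and one smallest counter of $v$ to $\min(a+b,L)$.

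Let $H$ be the set of kept edges. Counters and levels never decrease.

For $c=1$, the kept edges form a sequence of telephone calls in which nobody hears a piece of gossip twice, as studied by Seress [12]. A counter below $L$ then records how many pieces its owner knows. For larger $c$ this interpretation is lost, and the main task is to show that a high level still certifies a large rank.

We first bound the size of $H$. The logarithmic potential is in the spirit of Morgenstern's lower bound for the Fourier transform [9].

**Lemma 2.4.** *For every $X\subseteq V$, we have $|H[X]|\le\frac c2|X|(\log L+2)$.*

**Proof.** Give a counter of value $m$ the potential $\log m$ if $m<L$, and $\log L+2$ if $m=L$. The total potential of the counters in $X$ starts at 0, never decreases, and ends at no more than $c|X|(\log L+2)$.

Consider a kept edge inside $X$. If $a+b<L$, it raises the potential by $\log\frac{(a+b)^2}{ab}\ge2$. Otherwise it raises some counter from below $L$ to $L$, which also gains at least 2. □

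Next we describe the analogue of connected components for $c$ forests. Let $F$ be a set of edges inside $A\subseteq V$, and fix a maximal independent $B\subseteq F$. Call a nonempty $X\subseteq A$ *tight* if $|B[X]|=c(|X|-1)$. Singletons are tight. Two tight sets that meet have a tight union, because

$$|B[X\cup Y]|\ge|B[X]|+|B[Y]|-|B[X\cap Y]|\ge c(|X\cup Y|-1).$$

The maximal tight sets therefore partition $A$. We call them the *blocks* of $F$ on $A$.

**Lemma 2.5.** *Let $A_1,\dots,A_p$ be the blocks of $F$ on $A$, and let $Q$ be the set of edges of $F$ that join different blocks.*

*(i) An edge inside $A$ and not in $B$ is spanned by $F$ if and only if its ends lie in one block.*

*(ii) $r(F)=\sum_i r(F[A_i])+|Q|$.*

*(iii) Let $D$ be a set of edges inside $A$ with $r(F\cup D)=r(F)+|D|$. Give each block $A_i$ a number $t_i\ge1$, and put $t_f=\min(t_i,t_j)$ for an edge $f$ between $A_i$ and $A_j$. Then*

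$$\sum_{f\in Q\cup D}(t_f-1)\ \le\ c\sum_i(t_i-1)-c\,(\max_i t_i-1).$$

**Proof.** By Nash-Williams' theorem, $B+e$ is dependent exactly when a tight set contains both ends of $e$. This gives (i). It follows that $Q\subseteq B$. Since $r(F[A_i])=c(|A_i|-1)=|B[A_i]|$, we obtain (ii).

For (iii), the set $B\cup D$ is independent, and every edge of $D$ joins different blocks. Any $m$ blocks with $N$ vertices in total contain at most $c(N-1)$ edges of $B\cup D$. Exactly $c(N-m)$ of these lie inside single blocks, so at most $c(m-1)$ join different blocks.

Thus $Q\cup D$ is a union of $c$ forests after the blocks are contracted. In each forest, root all the trees, making a block with largest $t_i$ one of the roots. Charge $t_f-1$ to the child end of $f$. That largest block is never charged, and every other block $A_i$ is charged at most $c(t_i-1)$. □

We come to the accounting. Suppose that $e=uv$ was kept when $u$ had level $a$ and $v$ had level $b$. For $1\le t\le L$, define the *shares* of its ends by

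$$s_{e,u}(t)=\min(t,a+b)-\min(t,a),\qquad s_{e,v}(t)=\min(t,a+b)-\min(t,b).$$

Shares are nonnegative and nondecreasing in $t$. They also satisfy

$$s_{e,u}(t)+s_{e,v}(t')\le\min(t,t')\qquad\text{if }t\ge a\text{ and }t'\ge b. \tag{2}$$

Indeed, the first term is at most $t-a$ and the second is at most $a$, so the sum is at most $t$. By symmetry it is at most $t'$.

Call $U\subseteq H$ *closed at* $v$ if its edges at $v$ form an initial segment of the kept edges in the ranking of $v$. In that case let $\ell_U(v)$ be the level of $v$ just after this segment has been scanned, or 1 if the segment is empty. Note that $\ell_U(v)$ is at least the level that $v$ had when any of its edges in $U$ was reached. This will allow us to apply (2).

**Lemma 2.6.** *Let $A\subseteq V$ be nonempty, let $U\subseteq H$ be closed at every vertex of $A$, and let $t=\max_{v\in A}\ell_U(v)$. Let $\Lambda$ be the sum of $s_{f,u}(t)$ over all edges $f=ux\in U$ with $u\in A$ and $x\notin A$. Then*

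$$c(t-1)\le r(U[A])+\Lambda.$$

**Proof.** We use induction on $|A|$. Choose $v\in A$ with $\ell_U(v)=t$.

First suppose that no edge of $U[A]$ is incident on $v$. This includes the case $|A|=1$. Consider the sum of $\min(t,m)$ over the counters $m$ of $v$. It starts at $c$, and it equals $ct$ after the edges of $U$ at $v$ have been scanned. Since $t\le L$, each such edge $f$ increases it by exactly $s_{f,v}(t)$. All these edges leave $A$, so $\Lambda\ge c(t-1)$.

Otherwise, let $e$ be the last edge of $U[A]$ in the ranking of $v$. Let $U'$ consist of the edges of $U$ that are above $e$ or incident on $v$, and put $F=U'[A]-e$. By the choice of $e$, every edge of $F$ is above $e$.

The set $U'$ agrees with $U$ at $v$. At any other vertex of $A$, it consists of those edges of $U$ that are equal to or above $e$. Hence $U'$ is closed at every vertex of $A$.

Rule 1 did not discard $e$, so $F$ does not span $e$. By Lemma 2.5(i), the ends of $e$ lie in different blocks of $F$ on $A$. The blocks $A_1,\dots,A_p$ are therefore proper subsets of $A$. Put $t_i=\max_{u\in A_i}\ell_{U'}(u)$. Then $\max_it_i=t$, since $U'\subseteq U$ and the two sets agree at $v$.

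Apply the induction hypothesis to $U'$ and each $A_i$, and add the inequalities. The edges of $U'$ between different blocks are those of $Q+e$, with $Q$ as in Lemma 2.5. Each such edge $f$ contributes two shares, whose sum is at most $t_f$ by (2). The edges that leave $A$ contribute at most $\Lambda$. Hence

$$c\sum_i(t_i-1)\ \le\ \sum_ir(F[A_i])+|Q|+1+\sum_{f\in Q+e}(t_f-1)+\Lambda.$$

By Lemma 2.5(ii), the first three terms on the right add up to $r(F+e)\le r(U[A])$. By Lemma 2.5(iii) with $D=\{e\}$, the fourth is at most $c\sum_i(t_i-1)-c(t-1)$. Cancelling $c\sum_i(t_i-1)$ proves the lemma. □

**Proof of Theorem 2.3.** Take $L=4^{k/c-1}$. Lemma 2.4 gives $|H[X]|\le k|X|$ for every $X$. By Hakimi's theorem [7], this is exactly the condition for assigning each edge of $H$ to one of its ends so that no vertex receives more than $k$ edges. The assignment can be found by bipartite matching, and Rule 1 can be tested by matroid partitioning [11]. Both take polynomial time.

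Fix a consistent weighting and $\tau>0$. The set $U=H\cap W_\tau$ is closed at every vertex. Choose $D\subseteq W_\tau\setminus U$ with

$$r(U\cup D)=r(U)+|D|=r(W_\tau).$$

Every edge of $W_\tau$ discarded by Rule 1 is spanned by $U$, so each edge of $D$ was discarded by Rule 2. Both its ends had level $L$ at that time, and all earlier kept edges at those ends belong to $U$. Thus $\ell_U=L$ at both ends of every edge of $D$.

Let $A_1,\dots,A_p$ be the blocks of $U$ on $V$, let $Q$ be the edges of $U$ between them, and put $t_i=\max_{v\in A_i}\ell_U(v)$. Sum Lemma 2.6 over the blocks. Using (2) and Lemma 2.5(ii), we obtain

$$c\sum_i(t_i-1)\le r(U)+\sum_{f\in Q}(t_f-1).$$

On the other hand, Lemma 2.5(iii) gives

$$\sum_{f\in Q}(t_f-1)+|D|(L-1)\le c\sum_i(t_i-1).$$

Therefore $|D|(L-1)\le r(U)$, which is equivalent to $r(H\cap W_\tau)\ge(1-1/L)\,r(W_\tau)$. Integrating by (1) completes the proof. □

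### 2.3. Preserving the exact optimum

Call a subgraph *lossless* if it has the same optimum as $G$ for every consistent weighting.

**Theorem 2.7.** *Every ranked graph has a lossless subgraph with at most $\frac c2n\log n$ edges. If $n$ is a power of two and $c$ parallel edges are allowed, this many can be necessary. If $n/c$ is a power of two, there is a simple graph that needs $\frac c2n\log(n/c)$ edges.*

**Proof.** Run the construction with $L=2n$. Lemma 2.6 with $A=V$ and $U=H$ gives $c(t-1)\le c(n-1)$, so no level exceeds $n$. Rule 2 is never used. In the preceding proof $D$ is then always empty, so $H$ is lossless.

Call a ranked graph *irredundant* if no edge is spanned by the edges above it. The graph $H$, with the inherited rankings, is irredundant. On an irredundant graph with $N$ vertices, the construction with $L=2N$ keeps every edge. By Lemma 2.4, such a graph has at most $\frac c2N(\log N+3)$ edges.

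We remove the 3 by the tensor power trick. In the Cartesian power $H^d$, rank the edges first by the coordinate they change and then as in $H$. We claim that $H^d$ is irredundant.

Let $e$ change coordinate $i$. An edge above $e$ either changes an earlier coordinate, or lies in the same copy of $H$ as $e$ and is above $e$ there. If these edges spanned $e$, then by Lemma 2.5(i) they would contain $c$ edge-disjoint spanning trees of a set containing both ends of $e$. Project the trees onto coordinate $i$ and delete loops. We obtain $c$ edge-disjoint connected graphs on a common vertex set, which contains both ends of the image of $e$. All their edges are above that image, and they span it. This contradicts the irredundance of $H$.

Consequently $dn^{d-1}|H|\le\frac c2n^d(d\log n+3)$. Letting $d\to\infty$ gives the upper bound.

For the lower bounds, note that a lossless subgraph of an irredundant graph contains every edge $e$: give weight 1 to $e$ and the edges above it, and 0 to the rest. The graph of Section 2.1 is irredundant in every dimension $d$, since each edge lies with all the edges above it in an independent set $U(x,i)$. It has $\frac c2n\log(n/c)$ edges. The same argument applies to the hypercube with each edge replaced by $c$ parallel copies, which has $\frac c2n\log n$ edges. □

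## 3. Weighing edges adaptively

An *adaptive* algorithm receives a ranked graph and weighs edges one at a time. Each choice may depend on the weights already seen. Its loss is the loss of the subgraph $H$ of weighed edges.

For $c=1$, running $k$ rounds of Borůvka's algorithm gives loss at most $2^{-k}$. The optimal bound for every $c$ is as follows. Here the budget limits only the total number of weighed edges.

**Theorem 3.1.** *Let $k\ge c+2$.*

*(a) There is a simple ranked graph on which every randomized adaptive algorithm that weighs at most $kn$ edges in expectation has expected loss at least $4^{c-k}/(640c)$ for some consistent weighting.*

*(b) There is a deterministic adaptive algorithm that, on every simple ranked graph with consistent weights, weighs at most $kn$ edges and has loss at most $8\cdot4^{c-k}/c$.*

**Proof of (a).** Let $d=2(k-c)+6$. The vertex set is $\{0,1\}^d\times\{1,\dots,2c\}$, so $n=2c\cdot2^d$. Put a clique on the $2c$ vertices over each point $x$. These cliques have $(c-\frac12)n$ edges in total, and their union is independent. For each direction $i$, add the perfect matching that joins $(x,q)$ to $(x^i,q)$. Rank the clique edges first and the other edges by increasing direction.

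By an *$i$-cube* we mean the set of vertices obtained by fixing all coordinates of $x$ after the first $i$. It contains $c2^i$ edges of direction $i$, which we split into $c$ *groups* of size $2^i$. Direction $i$ thus has $c2^{d-i}$ groups.

Put $p_i=2^{(i-d)/2}$ and $w_i=\sum_{j=i+1}^dp_j$, so that $w_0<4$. Give the clique edges weight $w_0+1$, and the edges of direction $i$ weight $w_i$. Independently for each group of direction $i$, with probability $p_i$ *raise* one uniformly chosen edge of the group to weight $w_{i-1}$. Every resulting weighting is consistent and has $\mathrm{opt}(G)\le5cn$.

Suppose that $H$ omits $m_0$ clique edges and $m_i$ raised edges of direction $i$. We claim that

$$\mathrm{opt}(G)-\mathrm{opt}(H)\ \ge\ m_0+\sum_{i=1}^dp_im_i. \tag{3}$$

For $w_0<\tau\le w_0+1$, the set $W_\tau$ consists of the clique edges, and $r(W_\tau)-r(H\cap W_\tau)=m_0$.

For $w_i<\tau\le w_{i-1}$, no edge of $W_\tau$ leaves an $i$-cube. The two $(i-1)$-cubes inside an $i$-cube are joined in $W_\tau$ only by raised edges of direction $i$, and there are at most $c$ of these. We can put them in different forests. Hence any independent subset of $W_\tau$ stays independent when all raised edges of direction $i$ are added, and $r(W_\tau)-r(H\cap W_\tau)\ge m_i$. Now (1) gives (3).

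Fix a group $\Gamma$ of direction $i$. Consider a modified run, with the same random choices, in which the raise in $\Gamma$ (if any) is undone. Let $y_\Gamma$ be the expected fraction of $\Gamma$ that the modified run leaves unweighed.

The modified run is independent of the raise in $\Gamma$, and the true run agrees with it until the raised edge is weighed. So the true run misses a raised edge in $\Gamma$ with probability $p_iy_\Gamma$. Also, the expected fraction of $\Gamma$ that it weighs is at least $(1-p_i)(1-y_\Gamma)\ge1-p_i-y_\Gamma$.

Let $y_i$ be the average of $y_\Gamma$ over the groups of direction $i$, and let $z$ be the expectation of $m_0$. The budget gives

$$kn\ \ge\ (c-\tfrac12)n-z+\frac n2\Big(d-4-\sum_iy_i\Big),$$

that is, $2z/n+\sum_iy_i\ge1$. Since $n\ge2c$, the expectation of the right side of (3) is

$$z+\sum_ic2^{d-i}p_i^2y_i\ =\ z+c\sum_iy_i\ \ge\ c.$$

For some fixed weighting the expected loss is therefore at least $c/(5cn)=4^{c-k}/(640c)$. □

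**Proof of (b).** Let $L=2c\cdot4^{k-c-2}$. We grow an independent set $B$, initially empty. Its blocks on $V$ can only merge as it grows. Call a block *large* if it has at least $L$ vertices. An edge outside $B$ is *live* if its ends lie in different blocks that are not both large. An edge that ceases to be live never becomes live again.

At each step, let $M$ be the set of live edges that come first among the live edges at both ends. These are the undominated edges of [3], and they form a matching. Weigh the edges of $M$ not yet weighed, and add a heaviest edge of $M$ to $B$. Stop when no edge is live. By Lemma 2.5(i), $B$ stays independent. Every live edge is in $M$ or has an edge of $M$ above it, so each step adds a heaviest live edge.

We first count the weighed edges. In a simple graph, a block of size $s>1$ satisfies $c(s-1)\le\binom s2$, so $s\ge2c$. Give a vertex in a block of size $s$ the potential

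$$\psi(s)=\begin{cases}\log(2c)-2,&s=1,\\ \log s,&2c\le s<L,\\ \log L+2,&s\ge L.\end{cases}$$

This potential never decreases, and its total increase at each vertex is at most $\log(L/2c)+4=2(k-c)$.

A weighed edge remains in $M$ as long as it is live. Suppose that it ceases to be live without entering $B$. Just before that step, its ends were in blocks of sizes $s\le s'$ with $s<L$.

- If the smaller block becomes part of a large one, the end in it gains at least 2.
- Otherwise the two ends now share a block that is not large. If $s=1$, the first end gains at least 2. If $s>1$, the two ends together gain at least $\log\frac{(s+s')^2}{ss'}\ge2$.

Since $M$ is a matching, no gain is counted twice. At most $(k-c)n$ weighed edges thus stay outside $B$. As $|B|\le cn$, at most $kn$ edges are weighed.

To bound the loss, fix $\tau>0$ and consider the first time at which no edge of $W_\tau$ is live. The current set $B_\tau$ is the intersection of the final $B$ with $W_\tau$. Suppose that it has $m$ large blocks, so that $|B_\tau|\ge cm(L-1)$.

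Extend $B_\tau$ to a maximal independent subset $B_\tau\cup D$ of $W_\tau$, with $D$ disjoint from $B_\tau$. Every edge of $D$ joins two large blocks, so the count in the proof of Lemma 2.5(iii) gives $|D|\le cm$. Hence $|B_\tau|\ge(1-1/L)\,r(W_\tau)$. By (1), the loss is at most $1/L=8\cdot4^{c-k}/c$. □

## 4. Maximum weight branchings

The exponential improvement of Section 2 has no analogue for branchings. Here every vertex of a directed graph ranks its incoming edges, and a consistent weighting is nonnegative and nonincreasing along each ranking.

**Proposition 4.1.** *For every $k$ there is a ranked directed graph in which every subgraph of maximum in-degree at most $k$ loses, for some consistent weighting, at least a $1/(k+1)$ fraction of the maximum weight of a branching.*

**Proof.** Take the complete directed graph on $\{0,\dots,k+1\}$, and rank the incoming edges at each vertex by increasing tail. The subgraph omits some edge $(j,0)$ with $1\le j\le k+1$. Give weight 1 to that edge and to all edges inside $\{0,\dots,j-1\}$, and weight 0 to the rest. This weighting is consistent. The whole graph has a branching of weight $j$, while no branching of the subgraph has weight more than $j-1$. □
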